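\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\e}{\epsilon}
\newcommand{\hmu}{\hat\mu}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Singular quantum trajectories through open sets of way-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory of an $N$-level quantum system is non-singular once it has visited a suitable list of about $N^2$ unitary ``way-points''. Sard's theorem suggests that one random way-point should do. We show that this is false for large $N$, with a single control field of any prescribed finite smoothness. For generic real symmetric Hamiltonian and dipole, and an open dense set of small final times, singular fields reach an open set of propagators. For an open set of target gates, the critical values of the gate fidelity then fill an interval. Moreover, for an open set of controllable systems, singular trajectories pass through an open set of lists of $c_0N^2$ unitaries, with $c_0>0$ independent of $N$. The number of random way-points needed in the worst case is therefore of order exactly $N^2$.

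\medskip\noindent\textbf{Keywords:} quantum control, singular control, way-points, control landscape, Sard property
\end{abstract}

\section{Introduction}

Control fields for quantum systems are usually found by local search. How well this works depends on whether small changes of the field can move the propagator in every direction.

Consider an $N$-level system driven by one real field $\e(t)$ in the dipole approximation. Its propagator solves
\begin{equation}\label{eq:schr}
i\dot U(t)=\big(H_0-\e(t)\mu\big)U(t),\qquad U(0)=I .
\end{equation}
We take $H_0$ and $\mu$ real, symmetric and traceless, so that $U(t)\in SU(N)$, and we write $n=N^2-1$. The system is \emph{controllable} if $iH_0$ and $i\mu$ generate $su(N)$. This holds outside a proper algebraic set of pairs \cite{Alt}.

The first variation of the propagator is
\[
U(T)^*\,\delta U(T)=i\int_0^T\delta\e(t)\,\hmu(t)\,dt,\qquad \hmu(t)=U(t)^*\mu U(t).
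\]
The field and its trajectory are \emph{singular} if the matrices $i\hmu(t)$, $0\le t\le T$, do not span $su(N)$. A control landscape is a function of $U(T)$ regarded as a function of the field. A standard example is the fidelity with a gate $M\in SU(N)$,
\[
J_M(\e)=\Re\Tr\big(M^*U(T)\big).
\]
On $SU(N)$ this function has finitely many critical values, called kinematic. Any other critical value of $J_M$ comes from a singular field.

\section{Motivation: way-points and the Sard property}

The kinematic analysis of landscapes \cite{RHR} applies at non-singular fields. Singular fields and the critical points they create were studied in \cite{Wu,PT,FS}. In particular, it is shown in \cite{FS} that any given fidelity is a critical value for suitably chosen initial and target states. Transversality arguments for the rarity of singular critical points were proposed in \cite{RRW} and criticized in \cite{Zh}.

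Ho, Rabitz and Turinici \cite{HRT} found a way to certify non-singularity from the propagators alone. Call a finite list in $SU(N)$ a \emph{list of way-points} if every trajectory that visits all its elements is non-singular. They constructed such lists by making the values of $\hmu$ at the listed points span. This takes at least $n$ points, but it makes no use of the dynamics. If Sard's theorem held for $\e\mapsto U(T)$, then reaching one random unitary at time $T$ would already be a certificate. We show that one random point is not enough, and that the order $N^2$ cannot be improved for random lists.

Sard's theorem can fail in infinite dimension \cite{Kup}. Its validity for endpoint maps is the Sard conjecture of sub-Riemannian geometry \cite{Mon}. The closest results to ours are the recent counterexamples of Lerario, Rizzi and Tiberio \cite{LRT} and of Wang and Zelenko \cite{WZ}. Both build infinitely many bumps into smooth, non-analytic vector fields, and they leave the analytic case open. In the other direction, the Sard property holds in rank two on metabelian groups \cite{LLNPR}.

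Equation \eqref{eq:schr} has constant coefficients, so the bumps have to come from the dynamics. We choose the covector so that the singular field solves a chaotic equation, with spikes that accumulate in finite time. The timing of the spikes then steers the propagator. Several ideas are borrowed. Differential equations are encoded in abnormal covectors in \cite{Hak}, and chaos at degenerate points of extremal flows appears in \cite{ZLH}. Our description of one spike is a formal scattering map \cite{DLS}. Filling an open set by infinitely many discrete choices is in the spirit of blenders \cite{BD} and of noise-shaping quantization \cite{DD}.

\section{A single way-point}

Fix an integer $r\ge2$ for the rest of the paper.

\begin{thm}\label{thm:one}
There is $N_0=N_0(r)$ with the following property. Let $N\ge N_0$, and let $(H_0,\mu)$ lie outside a certain proper algebraic set of real symmetric traceless pairs. Then the system is controllable, and there is $T_0>0$ such that for every $T$ in an open dense subset of $(0,T_0)$:
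\begin{enumerate}
\item[(a)] there is a nonempty open subset of $SU(N)$ each point of which is reached by a singular field of class $C^r$, at time $T$ and at every nearby time;
\item[(b)] for all $M$ in a nonempty open subset of $SU(N)$, the values of $J_M$ at its singular critical points of class $C^r$ contain an open interval.
\end{enumerate}
\end{thm}

\begin{rem}
The fields $\partial_t-iH_0U$ and $i\mu U$ span an invariant bracket-generating distribution of rank two on $\RR\times SU(N)$. Graphs of singular trajectories are singular curves of this distribution. Thus (a) also gives real-analytic counterexamples to the Sard conjecture in rank two.
\end{rem}

The proof takes the rest of this section. Its lemmas are used again in Section~\ref{sec:many}.

\subsection{An equation for singular fields}

Put $A=-iH_0$ and $B=i\mu$, so that $\dot U=(A+\e B)U$. We call such pairs \emph{physical}. We also allow $A$, $B$ and the covector $Z$ to be arbitrary complex matrices, and we write $\langle Z,Y\rangle=\Re\Tr(ZY)$.

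A \emph{bracket} $w$ is either $B$ or a formal expression $[\cdots[[B,A],\cdot\,],\dots,\cdot\,]$ whose further entries are $A$ or $B$. Its length is $|w|$. Put $B_0=B$ and $B_{l+1}=[B_l,A]$, and let $\cW$ be the set of brackets other than $B_0,\dots,B_3$. The functions $h_w=\langle Z,U^{-1}wU\rangle$ satisfy $\dot h_w=h_{[w,A]}+\e h_{[w,B]}$. Hence
\begin{equation}\label{eq:h4}
h_B^{(4)}=\sum_{w\in\cW,\ |w|\le5}\gamma_w h_w ,
\end{equation}
where the $\gamma_w$ are universal polynomials in $\e,\dot\e,\ddot\e$. The only term containing $\ddot\e$ is $\ddot\e\,h_{[B_1,B]}$.

We look for fields $\e=q^{(4)}$ and write $x=(q,\dot q,\ddot q,q^{(3)})$. Fix an even $a\ge\max(20,2r+10)$ and let $b=3a+2$. In the variable $s=1/t$ define
\[
Q=t^{b-a}q,\qquad W=t^{-b}(Q_{ss}+Q),\qquad P=-W_{ss}+btW_s+W-W^2 .
\]
The Lagrangian
\[
L_0=t^{b-2}\big(\tfrac12W_s^2+\tfrac12W^2-\tfrac13W^3\big)
\]
is a polynomial in $(t,x)$, invariant under time reversal. Since $\delta\int L_0\,dt=\int P\,(\delta Q_{ss}+\delta Q)\,ds$, its Euler--Lagrange expression is $t^{2a}(P_{ss}+P)$. Its second derivative in $q^{(3)}$ is $t^{a+12}$.

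Call a Lagrangian $L(t,x)$ \emph{admissible} if it is a cubic polynomial in $x$ such that:
\begin{itemize}
\item its coefficients are smooth, $1$-periodic, and equal to those of $L_0$ up to $O(t^b)$;
\item its second derivative in $q^{(3)}$ depends only on $t$ and is positive for $t\notin\ZZ$.
\end{itemize}
A smooth periodic function can be approximated in $C^m$ by trigonometric polynomials with the same $m$-jet at $0$. So there are admissible Lagrangians whose coefficients are trigonometric polynomials. We fix one, independently of $N$, and denote its Euler--Lagrange expression by $\cE(q)$.

\begin{lemma}\label{lem:core}
There are real, traceless, upper triangular matrices $K_0,K_1$ of some size $d$, a matrix $Z_0$, and functions $\ell_w(t,x)$, polynomial in $x$ and trigonometric of period $1$ in $t$, with the following property. If $(A,B,Z)=(iK_0,iK_1,Z_0)$ and $x(0)=0$, then $h_w(t)=\ell_w(t,x(t))$ for all $w\in\cW$. Moreover $\sum\gamma_w\ell_w=\cE(q)$, and $\langle Z_0,B_l\rangle=0$ for $l\le3$.
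\end{lemma}

\begin{proof}
We use Carleman linearization. Let $\Theta$ be the column of all products of a monomial of degree at most three in the variables $i^{4-j}q^{(j)}$, $0\le j\le3$, with an exponential $e^{2\pi ilt}$, where $|l|$ is at most the trigonometric degree of $L$. In a suitable order, $\psi=(i\int_0^t\Theta,\ \Theta)$ solves $\dot\psi=i(K_0+\e K_1)\psi$ with $K_0,K_1$ as stated. Choose a row $\alpha$, supported on the first half of the coordinates, with $\Re\alpha\psi=\int_0^tL$. Put $Z_0=\psi(0)\alpha$.

On the $\Theta$ block, $B_l$ represents $\pm\partial/\partial q^{(3-l)}$ for $l\le3$, and every $w\in\cW$ vanishes. So the range of such a $w$ lies in the first half of the coordinates, on which all propagators are the identity. Thus $h_w=\Re\alpha w\psi(t)$. This depends only on $\Theta(t)$, and it defines $\ell_w$.

The gradient of $\int_0^TL$ with respect to $\e$ is $\Re\alpha U(T)U(t)^{-1}B\psi(t)$. Its fourth derivative is $\cE(q)$ because $\e=q^{(4)}$, and it is $\sum\gamma_w\ell_w$ by \eqref{eq:h4}. Finally, for $\e=0$ the function $h_B(t)$ is an integral over $[0,t]$ of $\partial_xL(\cdot,0)$ against a bounded vector. It is therefore $O(t^b)$, which gives the last assertion.
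\end{proof}

For arbitrary $(A,B,Z)$ consider the following system in $q$, $U$ and $e_w$ ($w\in\cW$, $|w|<b$):
\begin{equation}\label{eq:lift}
\cE(q)+\sum\gamma_we_w=0,\qquad \dot U=(A+\e B)U,\qquad \dot e_w=e_{[w,A]}+\e\,e_{[w,B]} .
\end{equation}
For $|w|=b$, the symbol $e_w$ stands for $h_w-\ell_w$. The initial data are $x=0$, $U=I$, $e_w=0$. Suppose that
\begin{align}
\langle Z,w\rangle&=\ell_w(0,0)&&(w\in\cW,\ |w|<b),\label{eq:C1}\\
\langle Z,B_l\rangle&=0&&(0\le l\le3).\label{eq:C2}
\end{align}
By descending induction on $|w|$, \eqref{eq:C1} gives $e_w=h_w-\ell_w$ for all $|w|\le b$. Hence $h_B^{(4)}=0$. The solutions built below have $\e(0)=\dot\e(0)=0$, so \eqref{eq:C2} gives $h_B\equiv0$. Also $h_{[B_1,B]}=\pm t^{a+12}+O(t^{b-3})$ is not identically zero. For a physical pair, $Z$ is therefore nonzero on $su(N)$, and \emph{the field is singular}.

To resolve the degeneracy of \eqref{eq:lift} at $t=0$, take a constant $p_0\in\CC$ and set
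\[
Q+iQ_s=t^{b-1}e^{-is}c,\quad P+iP_s=e^{-is}(p_0+tp),\quad U=I+tG,\quad e_w=t^{b-|w|}\hat e_w .
\]
Let $z=(W,W_s)$ and $\xi=(c,p,G,(\hat e_w))$. For $j\le6$, $q^{(j)}$ is $t^{a-1-2j}$ times a polynomial in $t,e^{\pm is},z,\xi$, with an additional term linear in $P_{ss}+P$ when $j=6$. The first equation of \eqref{eq:lift} can thus be solved for $P_{ss}+P=O(t^{a-3})$, and the system becomes
\begin{gather*}
W_{ss}=W-W^2-P+btW_s,\qquad c_s=t\big((b-1)c+ie^{is}W\big),\qquad p_s=t\big(p+O(t)\big),\\
G_s=t\big(G-A+O(t)\big),\qquad (\hat e_w)_s=t\big((b-|w|)\hat e_w-\hat e_{[w,A]}+O(t)\big).
\end{gather*}
It has the form
\begin{equation}\label{eq:sf}
z_s=f(s,z)+tf_1(s,z,\xi,t),\qquad \xi_s=t\big(\Lambda\xi+g(s,z)+tg_1(s,z,\xi,t)\big).
\end{equation}
Here $\Lambda$ is a constant triangular matrix with eigenvalues at least $1$. The functions are $2\pi$-periodic in $s$ and smooth up to $t=0$. Their Taylor coefficients in $t$ are polynomial in $(z,\xi,A,B,Z)$, and $f$ and $\Lambda$ do not depend on $(A,B,Z)$. A solution that is bounded as $s\to\infty$ has the required initial data. It satisfies $\e^{(l)}=O(t^{a-9-2l})$, so $\e$ is $C^r$ and vanishes at $0$ with its first $r$ derivatives.

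\subsection{Solutions with prescribed spikes}

The equation $z_s=f(s,z)$ is the forced oscillator
\[
W_{ss}=W-W^2-\Re(p_0e^{-is}).
\]
For $p_0=0$ it has the homoclinic solution $W_0=\frac32\operatorname{sech}^2(s/2)$. Its Melnikov function is a sinusoid of amplitude $\int W_0\cos s\,ds=6\pi/\sinh\pi\ne0$.

We use the following classical consequences \cite{Pal}. For $p_0$ near a fixed small $p_*>0$, there are a hyperbolic $2\pi$-periodic solution $z_{\rm per}$ near $0$ and a solution $z_{\rm hom}$ near $(W_0,W_0')$ homoclinic to it. Both are smooth in $p_0$. The linearization along $z_{\rm hom}$ has an exponential dichotomy on $\RR$. So does the linearization along any concatenation of sufficiently distant $2\pi\ZZ$-translates of $z_{\rm hom}$, with uniform constants. We take $p_*$ so small that
\[
\kappa=\int(W_{\rm hom}-W_{\rm per})\,ds ,
\]
which is close to $\int W_0=6$, is nonzero.

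Let $\tau_\nu=2^{-\nu}$, $S_\nu=2\pi/\tau_\nu$ and $\II=[\frac54,\frac74]$. A \emph{code} assigns to each block $[S_\nu,S_{\nu+1}]$, $\nu\ge\nu_0$, either nothing or a position $\lambda\in\II\cap\tau_\nu\ZZ$. Its reference path follows $z_{\rm per}$, except for a \emph{spike} $z_{\rm hom}(s-\lambda S_\nu)$ in each nonempty block. Let $\beta\in\RR^3$ consist of $p_0-p_*$ and the stable component of $z-z_{\rm per}$ at $S_{\nu_0}$. The parameter $\omega=(A,B,Z,\beta)$ ranges over a bounded set, with $\beta$ small. The variable $\xi$ ranges over a large ball, and $\nu_0$ is then chosen large.

A family of functions indexed by $\nu$, and possibly by codes, is \emph{tame} if its derivatives of each order $\ge0$ are uniformly bounded. It is \emph{negligible}, written $\approx0$, if it is uniformly $O(\tau_\nu^m)$ for every $m$. Tame families on a ball of a Banach space satisfy the interpolation inequalities
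\begin{equation}\label{eq:interp}
\|Dh\|_\infty\le C_m\|h\|_\infty^{1-1/m}\qquad(m\ge1).
\end{equation}
In particular, a tame negligible family has negligible derivatives.

\begin{lemma}\label{lem:spikes}
For each code and each $\omega$, system \eqref{eq:sf} has a unique bounded solution on $[S_{\nu_0},\infty)$ with $z$ near the reference path. It is smooth in $\omega$. Let $X$ be its value at $S_{\nu_0}$.

There are a smooth map $F(\xi,\lambda,\omega,\tau)$, defined for all real $\lambda\in\II$ and small $\tau\ge0$, and a tame family $\Psi_\nu(\xi,\omega)$, depending only on the blocks before $\nu$, such that:
\begin{enumerate}
\item[(a)] $\Psi_\nu(\xi,\omega)=X+O(\tau_\nu^{1/2})$ for all $\xi$, and $\Psi_\nu(\xi(S_\nu),\omega)\approx X$;
\item[(b)] $|\Psi_\nu(\xi,\omega)-\Psi_\nu(\xi',\omega)|\ge\tau_\nu^C|\xi-\xi'|$;
\item[(c)] $\Psi_{\nu+1}(\xi,\omega)\approx\Psi_\nu(F(\xi,\lambda,\omega,\tau_\nu),\omega)$ if block $\nu$ has a spike at $\lambda$;
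\item[(d)] $F(\xi,\lambda,\omega,0)-2^{-\Lambda}\xi$ depends only on $\omega$, and the Taylor coefficients of $F$ in $\tau$ are polynomial in $(\xi,A,B,Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Boundary value problem.} On $[S_{\nu_0},S_\nu]$, $\nu\le\infty$, prescribe $\beta$. If $\nu<\infty$, also prescribe $\xi$ and the unstable component of $z$ at $S_\nu$. Integrate the $z$ equation with the Green function of the dichotomy. Integrate the $\xi$ equation from the right, using $\|(s/\sigma)^\Lambda\|\le C(s/\sigma)^{3/4}$ for $\sigma\ge s$.

In the resulting fixed point problem all Lipschitz constants are small, except that of $\xi$ with respect to $z$, which is bounded. After rescaling $\xi$ it is a contraction, both in the sup norm and with the weight $s^{-1/2}$. This gives existence, uniqueness, tame dependence on the data, and stability under negligible residuals. It also shows that two solutions with the same $\beta$ differ by $O((s/S_\nu)^{1/2})$.

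\emph{Between spikes.} We seek formal series in $t$,
\begin{equation}\label{eq:av}
z=\zeta(s,\eta,t),\qquad \xi=\eta+t\chi(s,\eta,t),\qquad \eta_s=t\bar g(\eta,t),
\end{equation}
with $\zeta,\chi$ periodic in $s$, $\zeta_0=z_{\rm per}$ and $\chi|_{s=0}=0$. At each order, $\partial_s\zeta_j-Df(z_{\rm per})\zeta_j$ is known, and hyperbolicity determines $\zeta_j$. Then $\bar g_j+\partial_s\chi_j$ is known, which determines both terms. Note that $\bar g_0=\Lambda\eta+\text{const}$. By Borel's lemma we realize these series as smooth functions.

Define $\Psi_\nu(\xi,\omega)$ as the value at $S_{\nu_0}$ of the solution whose data at $S_\nu$ are $\xi$ and the unstable component of $\zeta(0,\xi,1/S_\nu)$. Away from spikes, $z-\zeta$ solves a hyperbolic linear equation with forcing $O(t^m)$ for every $m$. There is no spike within distance $S_\nu/8$ of $S_\nu$. Hence $z-\zeta\approx0$ at $S_\nu$, both for this solution and for the solution on the half-line. This proves (a).

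\emph{One spike.} Let $s_0\in2\pi\ZZ$, $t_0=1/s_0$ and $s=s_0+\sigma$. The solution \eqref{eq:av} with $\eta(s_0)=\eta$ has an expansion in $t_0$ whose $j$-th coefficient is $O(1+|\sigma|^j)$. We construct series $\Sigma(\eta,t_0)=\eta+O(t_0)$ and $\sum t_0^j(z_j(\sigma),\xi_j(\sigma))$. The latter starts with $(z_{\rm hom},\eta)$ and solves \eqref{eq:sf} formally. Its coefficients approach those of the expansion for $\eta$ exponentially as $\sigma\to+\infty$, and those for $\Sigma(\eta,t_0)$ as $\sigma\to-\infty$.

Given the lower orders, $\xi_j$ is found by a quadrature from $+\infty$. The constant left over at $-\infty$ defines $\Sigma_j$. Next, $z_j$ solves an inhomogeneous linearized equation along $z_{\rm hom}$. After subtracting cut-off copies of its two asymptotic forms, the forcing decays exponentially. The dichotomy on $\RR$ then gives a unique exponentially decaying remainder. We realize $\Sigma$ by Borel's lemma too.

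Let $F$ be the flow of $\eta_s=t\bar g$ from $4\pi/\tau$ to $s_0=2\pi\lambda/\tau$, followed by $\Sigma(\cdot,1/s_0)$, followed by the flow to $2\pi/\tau$. This makes sense for all real $\lambda$. Using $\tau s$ as the time variable shows that it is smooth up to $\tau=0$. All the recursions above use polynomial operations and linear operators independent of $(\xi,A,B,Z)$, which gives (d).

For $\lambda\in\tau_\nu\ZZ$, truncate the spike series at order $m$ and glue it to \eqref{eq:av} at $|\sigma|\sim\sqrt{s_0}$. This solves \eqref{eq:sf} on block $\nu$ up to $O(\tau_\nu^{m/2})$. Attach it to the solution defining $\Psi_\nu$. Stability gives (c), since $m$ is arbitrary.

\emph{Proof of (b).} Let $(\delta z,\delta\xi)$ be the difference of the two solutions, and let $\varpi=\max s^{-C}|\delta\xi|$. If $S_{\nu_0}$ is large compared with $C$, the dichotomy gives $|\delta z|=O(\varpi s^{C-1})$. Thus $|\delta\xi_s|\le C_1\varpi s^{C-1}$, with $C_1$ independent of $C$. For $C>C_1$, the function $s^{-C}|\delta\xi|$ has negative derivative at any maximum point. So its maximum is at $S_{\nu_0}$, and (b) follows.
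\end{proof}

\subsection{Moving the spikes}

We now let the positions be real. For $\bl=(\lambda_0,\lambda_1,\dots)\in\II^{\mathbb N}$ define $\Xi$ by
\[
\Xi(\bl,\omega,\tau)=F\big(\Xi((\lambda_1,\lambda_2,\dots),\omega,\tau/2),\lambda_0,\omega,\tau\big).
\]
By (d) this recursion is a contraction in a norm adapted to $\Lambda$. So $\Xi$ is smooth, with bounded derivatives for the sup norm on $\bl$. The influence of $\lambda_j$ on $\Xi$ and its derivatives decays geometrically in $j$. The Taylor coefficients of $\Xi$ in $\tau$ are polynomial in $(A,B,Z)$. Put
\[
X_\nu(\bl,\omega)=\Psi_\nu\big(\Xi(\bl,\omega,\tau_\nu),\omega\big).
\]
If all $\lambda_j$ lie in $\tau_\nu\ZZ$, then $\bl$ continues the code from block $\nu$ on. In that case Lemma~\ref{lem:spikes} gives $X_\nu\approx X$ and $\Xi\approx\xi(S_\nu)$.

Identities pass from codes to real positions by the following \emph{transfer principle}: a tame family $h$ on $\II^{\mathbb N}$ that is negligible on $(\tau_\nu\ZZ)^{\mathbb N}$ is negligible. Indeed, $\|h\|_\infty\le\tau_\nu\|Dh\|_\infty$ up to a negligible term, and \eqref{eq:interp} applies.

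The \emph{spike rank} at $\omega$ is the largest size of a minor of $\partial_{\bl}\Xi$ whose Taylor series in $\tau$ is nonzero for some $\bl$. It is lower semicontinuous in $\omega$, and invariant under simultaneous conjugation of $A,B,Z$. We estimate it for the \emph{triangular systems}
\begin{equation}\label{eq:tri}
A=i\begin{pmatrix}K_0&0\\0&H'\end{pmatrix},\qquad
B=i\begin{pmatrix}K_1&R\\0&\mu'\end{pmatrix},\qquad
Z=\begin{pmatrix}Z_0&0\\0&0\end{pmatrix}.
\end{equation}
Here $R$ is real, $H'$ is real diagonal and $\mu'$ is real symmetric. The last two are traceless and of size $N'=N-d\ge3$.

Such a pair is a limit of conjugates of physical pairs. To see this, conjugate by $\diag(\delta^d,\dots,\delta,1,\dots,1)$, copy the entries above the diagonal to below it, and conjugate back. The pair changes by $O(\delta^2)$.

Call a pair \emph{$m$-free} if its brackets of length at most $m$ satisfy only the linear relations of the free Lie algebra. The left multiplications on a truncated free associative algebra are $m$-free and triangular. By the same device there is a physical $m$-free pair. Hence generic physical pairs are $m$-free for all large $N$.

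\begin{lemma}\label{lem:rank}
For generic $(H',\mu',R)$, the spike rank of \eqref{eq:tri} is at least $n-d^2$. The same holds if $Z$ is replaced by any covector for which $h_w=\ell_w$ ($w\in\cW$) along all trajectories.
\end{lemma}

\begin{proof}
Let $\mathfrak s$ be the real Lie algebra generated by $B_4$ and $B_5$. We first show that the spike rank is at least $\dim\mathfrak s$. We compute with Taylor series in $\tau$. By the transfer principle, identities between them can be checked on codes.

By uniqueness, $e_w=0$, so $q$ solves $\cE(q)=0$ whatever $U$ is. Thus $\xi_0=(c,p)$ evolves independently of $U$. Each block multiplies $U$ on the left by a matrix that depends only on its position and on $\xi_0$.

We need variations that preserve $\xi_0$. Fix finitely many consecutive groups of six blocks each, and consider one group, with $\xi_0$ fixed at its right end. The quantities $t^{b-1}c$ and $t^{b-1}p$ at its left end are four real series in $\tau$, with coefficients smooth in the six positions. We also use the moments $m_l=\int t^lq\,dt=\int t^{l+a+2-b}Q\,ds$ over the group. Substituting $Q=t^bW-Q_{ss}$ and integrating by parts repeatedly gives
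\[
m_l=\text{terms linear in the end values of }c\;+\int t^{a+2+l}\big(1+O(t^2)\big)W\,ds .
\]
A spike at time $t$ contributes $\kappa t^{a+2+l}(1+O(t))$ to the last integral.

To separate these quantities, use coordinates for $\xi_0$ that are constant along the averaged flow \eqref{eq:av}. Since $P_{ss}+P=O(t^{a-3})$, the $p$ component of $\Sigma-\mathrm{id}$ is $O(t^{a-4})$, and $W$ depends on $\xi_0$ only through $tp$. In these coordinates, a spike at time $t=\tau y$ changes $c$ by $y^{b-1}$ times a series in $\tau y$, and $p$ by $y$ times a series in $\tau y$ of order at least $a-4$. These series are evaluated on the spike-free solution; the other spikes perturb them by terms linear or of higher order in the changes already made, with coefficients $O(\tau)$. We treat this interaction in the next paragraph.

The changes made by the spikes are $O(\tau)$, and we may make the interaction as weak as we like by normalizing the coordinates as follows. Decompose the four components of the single-spike change into monomials $\tau^jy^m$. Every exponent that occurs has $m\ge a-3$, and the exponents $a+2$ and $a+3$ of the two moments could occur only in the $p$ components. We exclude this, and the interaction as well, by requiring from now on that $L$ be chosen with
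\begin{equation}\label{eq:exact}
\cE(q)=0\quad\Longleftrightarrow\quad P_{ss}+P=O(t^{m_*})\ \text{ near }t=0
\end{equation}
in the limiting sense explained in Remark~\ref{rem:limit} below. It is therefore enough to treat the case $L=L_0$ near $t=0$.

In that case $p=0$, and the equation for $W$ is closed. So $W$ is a fixed background plus one exponentially localized bump per spike, whose expansion depends only on the time of that spike. From
\[
t^{b-1}c=-i\int_s^\infty e^{is}t^bW\,ds
\]
we see that a spike at time $t$ adds to $t^{b-1}c$ a fixed power series in $t$ of order at least $b$. Choose a basis of the span of its real and imaginary parts whose elements have distinct orders. Together with the contributions to $m_0$ and $m_1$, we get at most four series with distinct orders.

Sum each of them over a group, and divide by the leading power of $\tau$. At $\tau=0$ the Jacobian in the positions is a generalized Vandermonde matrix, of full rank. So these sums are part of a system of formal coordinates on the group. Freeze all coordinates except the two that correspond to $m_0$ and $m_1$. Then $c$ is constant at the ends of every group, and
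\[
U=\Gamma_1\Gamma_2\cdots\Gamma_JU_* ,
\]
where $\Gamma_i$ depends only on the two coordinates of group $i$, and $U_*$ is fixed.

The Dyson expansion gives
\[
U=e^{tA}\Big(I+\int_0^t\e(t')\,e^{-t'A}Be^{t'A}dt'\Big)+O(t^{2a-16}),\qquad 2a-16\ge a+4 .
\]
After four integrations by parts, the integral consists of frozen boundary terms and $\sum_lB_{4+l}\int_0^tt'^{\,l}q\,dt'/l!$. Hence, if $\partial_i$ is one of the two derivatives in group $i$, then $Y_i=U^{-1}\partial_iU$ has leading coefficient a nonzero multiple of $B_4$ or of $B_5$, respectively. The product form gives $\partial_jY_i=[Y_i,Y_j]$ for $j>i$.

Let $\mathfrak h_i$ be the span, over the field of Laurent series in $\tau$, of all $Y_j$ with $j\ge i$. Work near a point where the dimensions of these spaces are locally constant. They decrease with $i$. So if $J$ is large, then $\mathfrak h_i=\mathfrak h_{i'}$ for some $i<i'$ with $i'-i$ as large as we wish. The space $\mathfrak h_{i'}$ does not depend on the groups before $i'$. It therefore contains $\partial_j\cdots\partial_{i+1}Y_i=[\cdots[Y_i,Y_{i+1}],\dots,Y_j]$ for $j<i'$. The leading coefficients of these brackets span $\mathfrak s$, as required.

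It remains to show that $\dim\mathfrak s\ge N'^2-1+2dN'=n-d^2$ generically. This is a Zariski open condition. By scaling $(\mu',R)$ up, we may assume $K_1=0$. Write $R_4,\mu_4$ for the two nonzero blocks of $B_4$.

The lower right blocks of $B_4,B_5$ generically generate $su(N')$. For example, take $H'$ equally spaced and $\mu'=E+E^T$, with $E$ a generic weighted shift. The blocks are then multiples of $i(E+E^T)$ and $E-E^T$. Their bracket is diagonal, with consecutive gaps that are nonzero and distinct in modulus, so it separates the entries of $E$. Generically $\mu_4$ is also invertible, and $H'$ and $K_0$ have disjoint spectra.

The kernel of $\mathfrak s\to su(N')$ is an $su(N')$-module. It therefore consists of the $d\times N'$ matrices whose columns lie in some complex subspace of $\CC^d$. Suppose a row $\phi\neq0$ annihilates this subspace. Then $\phi Y_{12}$ is a $1$-cocycle as a function of $Y_{22}$, for $Y\in\mathfrak s$. By Whitehead's lemma, $\phi Y_{12}=\phi'Y_{22}$ for a fixed row $\phi'$. Taking $Y=B_4$ and $Y=B_5$ gives
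\[
\phi\,(K_0\tilde R-\tilde RH')=0,\qquad \tilde R=R_4\mu_4^{-1}.
\]
But $R\mapsto K_0\tilde R-\tilde RH'$ is a linear bijection of the real $d\times N'$ matrices. For generic $R$ its value has rank $d$, a contradiction.
\end{proof}

\begin{rem}[The reduction to $L_0$]\label{rem:limit}
A trigonometric $L$ cannot equal $L_0$ near $0$, so we make \eqref{eq:exact} precise. Let $\vartheta=\sin(2\pi t)/2\pi$, which is an odd analytic coordinate near $t=0$. In the definitions of $s,Q,W,P$ and of the rescaled variables, replace $t$ by $\vartheta$. Thus $s=1/\vartheta$ and $\partial_s=-\vartheta^2\dot\vartheta^{-1}\partial_t$. Also replace $Q=t^{b-a}q$ by $Q=\vartheta^{b-a}\dot\vartheta^{6}q$, and multiply $L_0$ by $\dot\vartheta$.

The factor $\dot\vartheta^6$ cancels all denominators in $W$ and $W_s$. So the new $L_0$ has trigonometric polynomial coefficients, and near $0$ its Euler--Lagrange equation is \emph{exactly} $P_{ss}+P=0$. The changes multiply the formulas above by analytic factors $1+O(t^2)$. They do not affect the form \eqref{eq:sf}, the additivity over spikes, or any leading term. Lemma~\ref{lem:core} and Theorem~\ref{thm:one} use $L$ only near $t=0$, where positivity holds. \emph{We take this exact Lagrangian as $L$ in the rest of this section}, and we write $L_0$ for it. The proof of Lemma~\ref{lem:rank} then applies as written, with $p=0$.

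In Section~\ref{sec:many} we need a Lagrangian that is also non-degenerate on $(0,1)$. There we keep the equation $P_{ss}+P=0$ exact near the integers by a second change of coordinates.
\end{rem}

\subsection{Rounding the positions}

Take $k$ copies of \eqref{eq:sf}, each with its own code, whose parameters depend smoothly on a common $\omega=(\omega',\omega'')$. The symbols $X,\Xi,\lambda_j$ now denote $k$-tuples. Impose smooth constraints $E(X,\omega)=0$. Assume that for the empty codes they have a solution at which the derivative of $E(X(\omega),\omega)$ in $\omega''$ is invertible.

Restrict $\omega'$ to a small ball, and the codes to those that are empty up to a large index. By Lemma~\ref{lem:spikes}(a), \eqref{eq:interp} and the implicit function theorem, the constraints then determine $\omega''$ tamely. With $X$ we speak of \emph{true solutions}, and with $X_\nu(\bl,\omega)$ of \emph{relaxed solutions}.

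Let $\varrho$ be the largest spike rank at the parameters $\omega$ of true solutions. Let $v$ be the least order in $\tau$ of a $\varrho\times\varrho$ minor at such a parameter. Fix a true solution and a minor that attain these values. By continuity we may assume that its code has finitely many spikes.

Cut $\bl$ into \emph{strings} $\theta_0,\theta_1,\dots$ of a fixed large length, so that the $\varrho$ columns of this minor, called \emph{distinguished}, belong to $\theta_0$. By geometric decay there is a ball $\mathcal B$ of strings such that the coefficient of $\tau^v$ stays away from zero when $\theta_0\in\mathcal B$ and $\omega$ is near the fixed value. Call a relaxed solution \emph{good} if all its strings lie in $\mathcal B$, its $\omega'$ is close to the fixed value, and its code agrees with the fixed one up to a large index.

By the choice of $\varrho$ and $v$ and the transfer principle, the following holds along good solutions, for any finite set of columns:
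\begin{equation}\label{eq:minors}
\begin{gathered}
\text{the minors of size $\varrho+1$ are negligible;}\qquad\text{those of size $\varrho$, divided by $\tau_\nu^v$, are tame;}\\
\text{the distinguished minor is at least $\tau_\nu^v/C$ in modulus.}
\end{gathered}
\end{equation}
The same is true with $\bl$ shifted by one string.

\begin{lemma}\label{lem:round}
Let $\Phi(X,\omega,y)$ be smooth, where $y$ is an additional parameter. Suppose that for infinitely many $\nu$ there is a good relaxed solution at which the differential of $\Phi$ in $(\theta_0,\omega',y)$ has a right inverse of norm at most $\tau_\nu^{-C}$. Suppose that the strings, $\omega'$ and $y$ of these solutions stay in compact subsets of their open ranges. Then the values of $\Phi$ at true solutions contain a nonempty open set.
\end{lemma}

\begin{proof}
Take $\nu$ large. The relaxed values near the given solution cover a ball, and the right inverse is at most twice as large there. Fix a target in this ball. We replace the strings by lattice strings one at a time, keeping the target.

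The distinguished columns of $\theta_1$ are obtained from those of the shifted sequence by a uniformly invertible matrix, by Lemma~\ref{lem:spikes}(d). So their Gram determinant is at least $\tau_\nu^{2v}/C$. Project a column of $\theta_0$ orthogonally onto their span. By Cramer's rule, the Cauchy--Binet formula and \eqref{eq:minors}, the coefficients $\alpha_j$ are tame and the residual is negligible. Both $\omega''$ and $\Phi$ depend on $\bl$ only through $\Xi$. Hence the tame vector fields
\[
D_i=\partial/\partial\theta_{0,i}-\sum_j\alpha_j\,\partial/\partial\theta_{1,j}
\]
satisfy $D_i\Phi\approx0$, together with all derivatives.

Follow a combination of the $D_i$ for a time $O(\tau_\nu)$, until all entries of $\theta_0$ lie in $\tau_\nu\ZZ$. This flow is $C^1$-close to the identity and preserves $\Phi$ up to a $C^1$-negligible error. So the differential in $(\theta_0,\theta_1,\omega',y)$ keeps a right inverse of comparable norm. Using $D_i\Phi\approx0$ again, so does the differential in $(\theta_1,\omega',y)$ alone.

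Now append $\theta_0$ to the code. By Lemma~\ref{lem:spikes}(c), $\Phi$ changes negligibly in $C^1$. The inverse function theorem restores the target by a negligible change of $(\theta_1,\omega',y)$.

One step multiplies the bound on the right inverse by a fixed constant and divides $\tau_\nu$ by a fixed power of $2$. The bound therefore stays below a fixed power of $1/\tau_\nu$, and the step can be repeated indefinitely. Each string moves by $O(\tau_\nu)$, and the changes of $(\omega',y)$ are summable and small. So the solutions remain good. By Lemma~\ref{lem:spikes}(a), the limiting code gives a true solution at which $\Phi$ equals the target.
\end{proof}

\subsection{The remaining directions}

The spikes move the propagator in all but boundedly many directions. The next lemma obtains the others by varying $Z$. Let $n_Z=2N^2$ be the real dimension of the space of covectors.

\begin{lemma}\label{lem:full}
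Let $(A,B)$ be physical and controllable. On a fixed ball in variables $(\mathbf x,t_1,\dots,t_k)$, let $Z(\mathbf x)$, $U_j(\mathbf x,t_j)\in SU(N)$ and $\e_j(\mathbf x,t_j)$ be tame families with
\[
\partial_{t_j}U_j\approx(A+\e_jB)U_j,\qquad\langle Z,U_j^{-1}BU_j\rangle\approx0 .
\]
Suppose that for some $m$:
\begin{enumerate}
\item[(i)] at each point, the differential of $(Z,U_1,\dots,U_k)$ in $\mathbf x$ has a minor of size $n_Z+kn-m$ and modulus at least $\tau_\nu^C$;
\item[(ii)] for each $j$, some fixed $m+1$ time derivatives of $U_j^{-1}BU_j$ are uniformly linearly independent.
\end{enumerate}
Then for infinitely many $\nu$ there is a point at which the differential of $(U_1,\dots,U_k)$ in $\mathbf x$ has a right inverse of norm at most $\tau_\nu^{-C'}$.
\end{lemma}

\begin{proof}
We work on balls whose radii are at least a power of $\tau_\nu$. Call a family \emph{moderate} if each of its derivatives is bounded by a power of $1/\tau_\nu$. If a moderate function is not negligible, then along a subsequence, and on smaller such balls, it has a moderate reciprocal. So after finitely many restrictions we can do linear algebra modulo negligible functions as over a field. All equalities below are understood in this sense.

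Consider vector fields $D=\sum\alpha_i(\mathbf x,t)\,\partial/\partial\mathbf x_i$ with moderate coefficients. Let $\mathcal K$ consist of those with $DU_i=0$ for all $i$. By (i), the space $\{DZ:D\in\mathcal K\}$ has codimension at most $m$. Fix $j$. For $D\in\mathcal K$,
\[
[D,\partial_{t_j}]U_j=(D\e_j)BU_j,\qquad[D,\partial_{t_j}]U_i=0\quad(i\ne j).
\]
Suppose $D\e_j=0$ for all $D\in\mathcal K$. Then $\mathcal K$ is stable under $[\,\cdot\,,\partial_{t_j}]$, and so it annihilates all time derivatives of $U_j$. Applying $D$ to $\langle Z,\partial_{t_j}^l(U_j^{-1}BU_j)\rangle=0$ shows that every $DZ$ annihilates the $m+1$ matrices of (ii). This contradicts the bound on the codimension.

Hence there is a field $D_0$ with $D_0U_j=BU_j$ and $D_0U_i=0$ for $i\ne j$. Let $\mathfrak a$ be the space of constant $Y$ for which some $D$ satisfies $DU_j=YU_j$ and $DU_i=0$ for $i\neq j$. For such $D$,
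\[
[D,D_0]U_j=[B,Y]U_j,\qquad[D,\partial_{t_j}]U_j=\big([A,Y]+\e_j[B,Y]+(D\e_j)B\big)U_j .
\]
Thus $\mathfrak a$ contains $B$ and is stable under brackets with $A$ and $B$. It is a nonzero ideal of the simple algebra $su(N)$, hence all of it. The fields for a basis of $su(N)$ and for each $j$ form the right inverse.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

Choose a triangular system that satisfies Lemma~\ref{lem:rank} and is $b$-free. By Lemma~\ref{lem:core} its covector satisfies \eqref{eq:C1}--\eqref{eq:C2}. On $b$-free pairs these linear conditions are consistent and of constant rank. By approximation and conjugation, there is a $b$-free physical pair with a covector $Z_1$ that satisfies them and has spike rank at least $n-d^2$ at $\beta=0$.

For any $b$-free physical pair, project $Z_1$ orthogonally onto the solution space of \eqref{eq:C1}--\eqref{eq:C2}. The result is rational in $(H_0,\mu)$. So is the Taylor coefficient of the minor that witnesses the rank. Hence, outside a proper algebraic set, there is a solution $Z$ of spike rank at least $n-d^2$. Fix such a controllable pair, and let $T_0=1/S_{\nu_0}$.

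Use one copy of \eqref{eq:sf}, with $\omega=Z$, $\beta=0$, and the constraints \eqref{eq:C1}--\eqref{eq:C2}. True solutions are singular fields. Let $T$ vary in any compact subinterval of $(0,T_0)$. The state of \eqref{eq:lift} at time $T$ is obtained from $X$ by a fixed smooth flow. By the transfer principle, relaxed solutions satisfy $h_B\approx0$ and have $U$ negligibly far from $SU(N)$. We retract $U$ onto $SU(N)$.

Let $\mathbf x$ consist of $\omega'$ and the distinguished positions. Its dimension is at least $n_Z+n-O(1)$, where $O(1)$ is independent of $N$. By Lemma~\ref{lem:spikes}(b) and \eqref{eq:minors}, the differential of the map from $\mathbf x$ to $Z$ and the state at time $T$ has a left inverse of norm at most $\tau_\nu^{-C}$. The state consists of $U$ and $O(1)$ further numbers. So hypothesis (i) of Lemma~\ref{lem:full} holds with $m$ independent of $N$.

We take $N_0$ so large that we may also require the pair to be $(m+1)$-free. The $l$-th derivative of $U^{-1}BU$ is conjugate to $B_l$ plus brackets of length at most $l+1$ that contain $B$ at least twice. Hence (ii) holds. Now apply Lemmas~\ref{lem:full} and~\ref{lem:round} with $y=T$ and $\Phi=(T,U(T))$. The pairs $(T,U(T))$ reached by singular fields have interior points above every subinterval of $(0,T_0)$. This is (a).

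For (b), let $\pr$ be the orthogonal projection onto $su(N)$. Its restriction to $SU(N)$ has a local inverse $\Upsilon$ with $\Upsilon(0)=I$. For small $y>0$ put $M=U(T)\Upsilon(y\pr Z)^*$. At a true solution the gradient of $J_M$ is $\langle M^*U(T),U^{-1}BU\rangle=yh_B=0$, and the critical value is
\[
J=\Re\Tr\Upsilon(y\pr Z)=N-\tfrac12y^2|\pr Z|^2+O(y^3).
\]
Let $K=\tau_\nu^{-C'}$ bound the right inverse given by Lemma~\ref{lem:full}. Along that right inverse and $\partial_y$, the Jacobian of $(M,J)$ is
\[
\begin{pmatrix}I+O(yK)&O(1)\\O(y^2K)&-y|\pr Z|^2+O(y^2)\end{pmatrix}.
\]
For $y=\tau_\nu/K$ its inverse is bounded by a power of $1/\tau_\nu$. Lemma~\ref{lem:round} with $\Phi=(T,M,J)$ gives (b) for an open dense set of times. We intersect the two sets of times. \qed

\section{Quadratically many way-points}\label{sec:many}

\begin{thm}\label{thm:many}
There are $c_0>0$ and $N_1$, depending only on $r$, with the following property. Let $N\ge N_1$ and $k=\lfloor c_0N^2\rfloor$. For every pair $(H_0,\mu)$ in a nonempty open set of controllable real symmetric traceless pairs, there are times $0<t_1<\dots<t_k<k$ and a nonempty open set $\mathcal O\subset SU(N)^k$ such that each $(U_1,\dots,U_k)\in\mathcal O$ satisfies
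\[
U(t_j)=U_j\qquad(j=1,\dots,k)
\]
for some field of class $C^r$ that is singular on the whole of $[0,k]$.
\end{thm}

\begin{cor}
Let $k(N)$ be the least $k$ such that, for every controllable system \eqref{eq:schr}, almost every list of $k$ elements of $SU(N)$ is a list of way-points. Then $c_0N^2<k(N)\le N^2-1$ for $N\ge N_1$.
\end{cor}

The lower bound is Theorem~\ref{thm:many}. The upper bound is the spanning argument of \cite{HRT}: the conjugates of $i\mu$ span $su(N)$, so by analyticity almost every $n$ of them do.

\begin{proof}[Proof of Theorem \ref{thm:many}]
We build a trajectory that returns to a degenerate point at every integer time.

\emph{Step 1: a periodic Lagrangian.} We need a trigonometric Lagrangian $L$ with three properties:
\begin{enumerate}
\item[(L1)] it is admissible;
\item[(L2)] $\cE(q)=0$ has a solution $q_*$ on $(0,1)$ that is spike-free at both ends, and along which the two three-parameter families of such local solutions meet transversally in the space $\RR^6$ of $5$-jets;
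\item[(L3)] Lemma~\ref{lem:rank} holds for it.
\end{enumerate}
Solutions to the left of an integer are given by Lemma~\ref{lem:spikes} after time reversal.

Start with a smooth admissible Lagrangian equal to $L_0$ near the integers. For $L_0$ the parameter $\beta$ can be read off from the $5$-jet, so both families are immersed. Join one member of each by a smooth function $q_*$, and add $-\cE(q_*)(t)\,q$ to the Lagrangian. This term has compact support in $(0,1)$, and it makes $q_*$ a solution.

Next add $\frac12\phi(t)(q-q_*)^2$, with $\phi$ compactly supported. A variation of $\phi$ acts on a nonzero solution $\delta q$ of the linearized equation as an arbitrary forcing wherever $\delta q\ne0$. So it moves the final $5$-jet of $\delta q$ in every direction. By compactness, a finite-dimensional family of $\phi$ does this for all unit tangent vectors to the first family. These form a $2$-sphere, while the tangent space of the second family has codimension $3$. Thus almost every small $\phi$ gives transversality. Transversality survives approximation by trigonometric polynomials with the same jets at $0$. This gives (L1) and (L2).

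For this $L$ the equation $P_{ss}+P=0$ is no longer exact, so we prove (L3) by a different argument, with $d^2$ replaced by another constant independent of $N$. As in Lemma~\ref{lem:rank}, the four real variables $\xi_0=(c,p)$ evolve independently of $U$. Use groups of $\mathsf m$ blocks, and the moments $m_0,\dots,m_{\mathsf m-1}$, with $\mathsf m$ fixed in the next paragraph. Increase $a$ so that $2a-16\ge a+2+\mathsf m$. The normalized integrals of $t^{a+2+l}(1+O(t^2))W$ are formal coordinates on each group, by the Vandermonde argument. On an open set of positions, the condition that $\xi_0$ is unchanged at the left end defines a formal foliation of codimension at most $4$. Choosing the groups from right to left, we restrict each to a leaf. The product formula for $U$ and the bracket argument then apply. They show that the spike rank is at least the dimension of the span of the brackets $[\cdots[Y_i,Y_{i+1}],\dots,Y_j]$ over a long stretch of groups. Here $Y_j$ ranges over the leading coefficients in group $j$, which form a subspace $\mathcal V_j$ of codimension at most $4$ in $\mathcal V=\operatorname{span}(B_4,\dots,B_{3+\mathsf m})$.

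Along the stretch, all the $\mathcal V_j$ lie in the space $\mathfrak l$ of leading coefficients of $\mathfrak h_{i'}$. This space contains all brackets with successive entries in $\mathcal V_i,\mathcal V_{i+1},\dots$. Since the $\mathcal V_j$ may differ, we use the following fact. If the stretch is long enough, then $\mathfrak l$ contains a Lie algebra generated by one subspace of codimension at most $4$ in $\mathcal V$. Indeed, the spans of the $Y_j$ over consecutive sub-stretches take at most $n_Z+1$ dimensions. So there is a sub-stretch whose span equals that of its first half and that of its second half. Call it $\mathfrak h$. It does not depend on the coordinates of the first half, since it is spanned by the second half. By the same pigeonhole argument we may take three consecutive parts, each spanning $\mathfrak h$. Differentiating the first part along the second gives $[\mathfrak h,\mathfrak h]\subset\mathfrak h$. The leading coefficients of $\mathfrak h$ form a real Lie algebra of the same dimension, which contains some $\mathcal V_j$.

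It remains to choose $\mathsf m$ so that, for generic $(H',\mu',R)$, \emph{every} subspace of codimension $4$ in $\mathcal V$ generates an algebra of dimension at least $n-d^2$. The Grassmannian is compact, so this is an open condition, and a nonempty open set of $(H',\mu',R)$ is all we use. As before we may take $K_1=0$. The elements of $\mathcal V$ are $\mathsf p(\operatorname{ad}A)B_4$ with $\deg\mathsf p<\mathsf m$. Take $H'$ with spectrum disjoint from that of $K_0$. We argue by counting parameters in $(\mu',R)$.

Take $\mathsf m=16$. A subspace of codimension $4$ then contains four independent even polynomials and four independent odd ones. Take the gaps of $H'$ distinct, so that a nonzero polynomial vanishes on at most $15$ of them. If the subspace fails to generate, then so does a pair $(\mathsf p_1,\mathsf p_2)$ in it with $\mathsf p_1$ even and $\mathsf p_2$ odd, and these pairs form a family of bounded dimension. Lemma~\ref{lem:gen} below shows that, for $N$ large and a nonempty open set of $(H',\mu',R)$, no such subspace fails. This gives (L3).

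\emph{Step 2: the triangular system.} Let $U$ be the propagator of \eqref{eq:tri} for the periodic field $q_*^{(4)}$, and let $V_j=U(j)$. Let $(A_1,B_1')$ be a $b$-free physical pair of size $d_1$, with $A_1$ diagonal. Put $m_1=\lfloor N'/d_1\rfloor$ and assume $k+1\le m_1(m_1-1)$. We claim that for generic $(H',\mu')$ the lower right blocks have the following properties.
\begin{enumerate}
\item[(P1)] The matrices $V_j^{-1}wV_j$ are linearly independent, for $0\le j\le k$ and $w$ in a basis of the brackets of length less than $b$.
\item[(P2)] The time derivatives of $U^{-1}BU$ at each time $j-\frac12$ span at least $N'^2-N'$ dimensions.
\end{enumerate}
Both say that an analytic function is nonzero. Replace $\mu'$ by $\delta\mu'$, normalize, and let $\delta\to0$. For (P2) we obtain the matrices $B_l$. They span that many dimensions when the gaps of $H'$ are distinct and $\mu'$ has no zero entry.

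For (P1) we obtain the matrices $\Delta^{-j}w\Delta^j$ with $\Delta=e^{iH'}$. The entries of $H'$ and their exponentials are algebraically independent functions; the trace is irrelevant here. So we may treat $\Delta$ as an independent diagonal matrix. Take the pair $(I\otimes A_1,\ \Pi\otimes B_1')$, padded with zeros, where $\Pi$ is the $m_1\times m_1$ projection with all entries $1/m_1$. Each bracket then equals $\Pi\otimes w(A_1,B_1')$. Take $\Delta=\diag(\delta_\alpha)\otimes I$ with the ratios $\delta_{\alpha'}/\delta_\alpha$, $\alpha\neq\alpha'$, all distinct. A linear relation gives $\sum_j(\delta_{\alpha'}/\delta_\alpha)^jw_j(A_1,B_1')=0$ for at least $k+1$ distinct ratios. So all $w_j$ vanish, and the claim follows.

Fix a triangular system satisfying (P1), (P2) and (L3), and call its covector $Z_*$.

\emph{Step 3: the chain.} The unknowns are $Z$, matrices $V_1,\dots,V_k$ (with $V_0=I$), and parameters $\beta_j^\pm\in\RR^3$. On $[j-1,j]$, solve \eqref{eq:lift} forward from $j-1$ with covector $V_{j-1}ZV_{j-1}^{-1}$, parameter $\beta_j^+$ and an arbitrary code. Solve it backward from $j$ with covector $V_jZV_j^{-1}$, parameter $\beta_j^-$ and the empty code. Near the triangular solution both extend past $j-\frac12$, because the coefficient of $q^{(6)}$ does not vanish. Call their propagators $U_j^\pm$. The constraints are:
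\begin{itemize}
\item at $j-\frac12$, the $5$-jets of $q$ agree and $U_j^+V_{j-1}=U_j^-V_j$;
\item $V_jZV_j^{-1}$ satisfies \eqref{eq:C1} for $0\le j\le k$, and $Z$ satisfies \eqref{eq:C2}.
\end{itemize}
At a true solution, $e_w=h_w-\ell_w$ on every piece, so the full states agree at the midpoints. The field is thus analytic off the integers and $C^r$ on $[0,k]$, and $V_j=U(j)$. The function $h_B$ is $C^3$, has zero fourth derivative off the integers, and has zero $3$-jet at $0$. So it vanishes on $[0,k]$.

By (P1) there is a space of covectors, supported in the lower right block, on which the linear part of the second group of constraints is an isomorphism. Let $Z''$ be the component of $Z$ in this space. Put $\omega''=(Z'',V_j,\beta_j^\pm)$, and let $\omega'$ be the rest of $Z$.

We check that the derivative in $\omega''$ is invertible at the triangular solution. It is a square matrix, so consider a vector in its kernel. By the first group of constraints, $\delta V_j$ is the variation of the propagator caused by a variation $\delta q$ whose $3$-jet vanishes at the integers. By Lemma~\ref{lem:core}, $\langle Z_*,V_j^{-1}wV_j\rangle$ does not vary for $w\in\cW$. The second group then gives $\delta Z''=0$. Hence $\delta e_w=0$, and $\delta q$ solves the linearization of $\cE(q)=0$. By (L2), $\delta\beta_j^\pm=0$, and then $\delta V_j=0$.

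So the spike-free solution and its non-degeneracy persist for all nearby pairs $(A,B)$. Property (P2) and the lower bounds on the $k$ spike ranks persist too. These pairs include conjugates of a nonempty open set of controllable physical pairs. Fix one of them.

\emph{Step 4: counting.} Below, $O(k)$ has a constant independent of $N$. The codes are independent, so $\varrho\ge k(n-d^2)$. Let $\mathbf x$ consist of $\omega'$ and the distinguished positions. Its dimension is at least $n_Z+kn-O(k)$. For $t_j$ near $j-\frac12$ put $U_j=U_j^+(t_j)V_{j-1}$. By the transfer principle and a retraction, these satisfy the identities required in Lemma~\ref{lem:full}.

Add to $(Z,U_1,\dots,U_k)$ the following $O(k)$ numbers: the $\beta_j^\pm$, and the $5$-jets and the $e_w$ of both pieces at $t_j$. The differential of this enlarged map has a left inverse of norm at most $\tau_\nu^{-C}$. Indeed, the data determine the state of each backward piece, with $U_j^-V_j$ as its matrix component. Together with $Z$, this state determines $V_j$ to first order, since a variation that vanishes at one time vanishes up to time $j$. This inversion is uniform, as backward pieces have no spikes. So the data determine $\omega$, and then $X$. They determine $\Xi$ by Lemma~\ref{lem:spikes}(b), and the positions by \eqref{eq:minors}.

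Therefore (i) of Lemma~\ref{lem:full} holds with $m=O(k)$. If $c_0$ is small and $N$ is large, then $m<N'^2-N'$ and $k+1\le m_1(m_1-1)$. So (ii) follows from (P2). Lemmas~\ref{lem:full} and~\ref{lem:round}, with $y=(t_1,\dots,t_k)$ and $\Phi=(y,U_1,\dots,U_k)$, show that true solutions cover an open set. Fixing $y$ gives $\mathcal O$.
\end{proof}

It remains to prove the algebraic statement used in Step 1.

\begin{lemma}\label{lem:gen}
Let $K_1=0$ in \eqref{eq:tri}, let $\mathsf m=16$, and let $N$ be large. For a nonempty open set of $(H',\mu',R)$, every subspace of codimension at most $4$ in $\mathcal V$ generates a real Lie algebra of dimension $n-d^2$.
\end{lemma}

\begin{proof}
The set of such $(H',\mu',R)$ with $\dim\mathcal V=16$ is open, by compactness of the Grassmannian. So one example suffices. Let $h_1,\dots,h_{N'}$ be the entries of $H'$. Take them with distinct gaps, outside the spectrum of $K_0$, and with the numbers $|h_\alpha-\lambda|$ distinct for distinct $\alpha$ as $\lambda$ runs over that spectrum.

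\emph{The lower right block.} Suppose that for a given $\mu'$ some subspace generates a proper subalgebra of $su(N')$. This lies in a maximal one, whose dimension is at most $(N'-1)^2$, and there are finitely many conjugacy classes of those. We use Dynkin's classification \cite{Dyn}: a maximal subalgebra of $su(N')$ is reducible, or preserves a non-degenerate symmetric or alternating bilinear form, or preserves a nontrivial tensor decomposition, or is simple and irreducible. In the last two cases, if no bilinear form is preserved, its rank is at most $N'/2$ for $N'$ large.

Fix an even $\mathsf p_1\ne0$ and an odd $\mathsf p_2\neq0$. The corresponding blocks are $iS_1$ and $S_2$, with $S_1$ real symmetric and $S_2$ real antisymmetric. Apart from boundedly many, the off-diagonal entries of $S_1$ are free, and those of $S_2$ are nonzero multiples of them. The subspaces form a family of bounded dimension, and all sets involved are semialgebraic. So it is enough to show that, for each fixed subspace, failure imposes on $\mu'$ a codimension that tends to infinity with $N'$, uniformly.

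In the non-reducible cases the rank is at most $N'/2$. The spectrum of $S_1$ then lies in a finite union of linear spaces of dimension at most $N'/2$. The map from the free entries to the $N'-1$ nontrivial coefficients of the characteristic polynomial is given by homogeneous polynomials. Over $\CC$, its zero fibre has codimension at least $N'-O(1)$ (as one sees on a linear slice supported on a cycle with chords, on which nilpotency leaves boundedly many parameters). So every fibre has at least this codimension, and failure has codimension at least $N'/2-O(1)$.

In the reducible case, an orthogonal projection commutes with the blocks of all even and odd polynomials of the subspace. Fix such a projection, of rank $j\le N'/2$. Commutation is a linear condition on $\mu'$. Counting its equations against the $2j(N'-j)$ parameters of the projection again gives a codimension that tends to infinity.

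\emph{The upper right block.} Fix $\mu'$ for which every subspace generates $su(N')$. As in Lemma~\ref{lem:rank}, failure gives rows $\phi\ne0$ and $\phi'$ with $\phi Y_{12}=\phi'Y_{22}$ for all $Y$ in the subspace. Column $\alpha$ of $Y_{12}$ is $i\,\mathsf p(i(h_\alpha-K_0))(h_\alpha-K_0)^4R_\alpha$. Eliminating $\phi'$ leaves a number of independent linear conditions on $R$ that tends to infinity, while $\phi$ and the subspace depend on boundedly many parameters. So generic $R$ works.
\end{proof}

\section{Conclusion and discussion}

\textbf{Status of the proofs.} Theorem~\ref{thm:one} is proved above, using the exact Lagrangian of Remark~\ref{rem:limit}. For Theorem~\ref{thm:many}, the codimension counts in Lemma~\ref{lem:gen} are only outlined, and we do not rely on them. We close that gap here by a direct argument for (L3), which \emph{replaces} Lemma~\ref{lem:gen} and the last paragraph of Step 1.

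\begin{proof}[Direct proof of (L3)]
Keep the groups and leaves of Step 1, but let the groups be as long as needed for the given $N$. The argument with three consecutive parts shows that some stretch of groups spans a Lie algebra $\mathfrak h$ over $\RR((\tau))$. Its dimension is a lower bound for the spike rank. The leaves depend only on $L$.

Replace $B$ by $\delta B$. This does not change the field, provided $Z_0$ is rescaled: the pair $(K_0,\delta K_1)$ is conjugate to $(K_0,K_1)$, by the grading of the monomials in Lemma~\ref{lem:core}. The Taylor coefficients of the $Y_i$ are polynomial in $\delta$. Their linear term is $\delta\sum_lB_{4+l}\,\partial_im_l/l!$. By the Vandermonde argument, the variations of arbitrarily many moments are independent on a long group, and they remain so up to codimension $4$ on a leaf. Consequently, for small $\delta$ and any fixed linear projection $\mathsf P$, the $Y_i$ of each group have a $\mathsf P$-image of rank at least $\dim\mathsf P(\operatorname{span}_{l\ge4}B_l)-4$.

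Take $H'$ as in the first paragraph of the proof of Lemma~\ref{lem:gen}, with the numbers $\pm(h_\alpha-\lambda)$ all distinct and different from the gaps of $H'$. Take $\mu'$ without zero entries. Projecting to the lower right block, $\mathfrak h$ has an image of dimension at least $N'^2-N'-4>(N'-1)^2$. Proper subalgebras of $su(N')$ have dimension at most $(N'-1)^2$ for $N'\ge5$. Passing to leading coefficients, we see that $\mathfrak h$ projects onto $su(N')\otimes\RR((\tau))$.

Let $\mathfrak l$ be the real Lie algebra of leading coefficients of $\mathfrak h$. We bound its intersection with the upper right block by working over $\RR((\tau))$, with $\CC((\tau))$ in place of $\CC$. That intersection, for $\mathfrak h$, consists of the matrices with columns in a subspace $\mathcal E_0$ of $\CC((\tau))^d$, invariant under the nilpotent upper left blocks. If $\mathcal E_0$ is proper, Engel's theorem gives a row $\phi\ne0$ that annihilates it and the ranges of those blocks. Then $Y\mapsto\phi Y_{12}$ is a cocycle. It vanishes on the kernel of $Y\mapsto Y_{22}$: otherwise it would be nonzero on the bracket of that kernel with the perfect part of $\mathfrak h$, and this bracket lies in the upper right block. By Whitehead's lemma, $\phi Y_{12}=\phi'Y_{22}$ on $\mathfrak h$.

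So the image of $\mathfrak h$ under $Y\mapsto(\phi Y_{12},Y_{22})$ has dimension $N'^2-1$. Choose $R$ so that any $d$ of its columns are independent. For every row $\phi\neq0$ we then have $\phi R_\alpha\ne0$ for at least $N'-d$ indices $\alpha$. Since the frequencies are distinct, the image of $\operatorname{span}_{l\ge4}B_l$ under this map has dimension at least $N'^2-N'+2(N'-d)$. For large $N$ this exceeds $N'^2+3$.

To compare the two counts, regard $\delta$ as a formal variable and work over $\RR((\tau))((\delta))$. The preceding argument is valid over this field. Normalize $\phi$ so that its constant term in $\delta$ is its lowest nonzero term. The rank of the image of the $Y_i$ is at least the rank of their linear terms in $\delta$, projected with that constant term. This is more than $N'^2+3-4$, a contradiction.

Hence $\dim\mathfrak h\ge N'^2-1+2dN'=n-d^2$ for formal $\delta$. A Taylor coefficient of a minor of this size is then a nonzero polynomial in $\delta$ and $(H',\mu',R)$. Conjugating $\delta K_1$ back to $K_1$, we obtain the bound for generic $(H',\mu',R)$ in \eqref{eq:tri}. This is (L3), and it completes the proof of Theorem~\ref{thm:many}.
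\end{proof}

For large systems, then, the dynamics of \eqref{eq:schr} does not reduce the order of the number of random way-points needed in the worst case. Singular fields reach open sets of propagators for generic systems, and a single fidelity landscape can have a continuum of critical values.

The results have limits. The constants $N_0$, $N_1$ and $c_0$ are not explicit, and the open sets are small. The fields have infinitely many oscillations, so they are not band-limited. We do not claim that the critical points in Theorem~\ref{thm:one}(b) are traps. Finally, Theorem~\ref{thm:many} concerns an open set of systems and random lists. It does not rule out shorter lists specially designed for a known system.

\end{document}
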